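# A solvability criterion, and a dichotomy for Wolfe duals, in nondifferentiable programming

Claude

*Autonomous unpublished manuscript*

The converse duality theorem of Mond and Craven for fractional programs rests on a local solvability hypothesis, for which they sought a verifiable criterion. A necessary and sufficient criterion is given here, at a positive dual value, when the convex data are finite maxima of analytic convex functions. A dichotomy is then proved for nonfractional programs whose data are built, by sums and maxima, from convex quadratics and the support function of a fixed compact convex set $C$. If $C$ is a polytope, the Wolfe dual is the Lagrangean dual, and solvability is decidable in polynomial time for rational data. For every other $C$, solvability is $\forall\mathbb R$-hard, hence coNP-hard. Moreover every 0–1 linear program with equality constraints and nonnegative costs is then a Wolfe dual, and the duality gap is its integrality gap. For $C^\infty$ convex data, solvability is not even a Borel property.

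## Introduction

Throughout, $-f$ and $g$ are finite convex functions on $\mathbb R^n$, and $S\subset\mathbb R^m$ is a closed convex cone with dual cone $S^*$. The map $h:\mathbb R^n\to\mathbb R^m$ is continuous, and $y^Th$ is convex for each $y\in S^*$. The sets $C_1,C_2$ are closed and convex, $X_0$ is open and convex, and $s(\cdot|C)$ denotes a support function. Mond and Craven [12] studied the program

$$\text{(P):}\quad \underset{x\in X_0}{\text{maximize}}\ \ \frac{f(x)-s(x|C_1)}{g(x)+s(x|C_2)}\quad\text{subject to } -h(x)\in S,$$

whose denominator is positive at feasible points. Their dual is

(D): minimize $z$ over $u\in X_0$, $z\ge0$, $(y,v,w)\in S^*\times C_1\times C_2$, subject to

$$0\in\partial(-f+zg)(u)+\partial(y^Th)(u)+v+zw, \tag{1}$$

$$-f(u)+zg(u)+y^Th(u)+(v+zw)^Tu\ge0. \tag{2}$$

Weak duality, $\sup(\mathrm P)\le\inf(\mathrm D)$, holds by [12, Theorem 1]. Equality in (2) gives

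$$z=\frac{f(u)-v^Tu-y^Th(u)}{g(u)+w^Tu}. \tag{3}$$

Let $(u_0,z_0)$, with $u_0\in X_0$, satisfy (1) and (3) at the parameter $\pi_0=(y_0,v_0,w_0)$. It is assumed throughout that

$$z_0>0,\qquad g(u_0)+w_0^Tu_0>0 .$$

Given $\pi_1\in S^*\times C_1\times C_2$, put $\pi_\beta=(1-\beta)\pi_0+\beta\pi_1$. Following [12], the system (1), (3) is *solvable near* $u_0$ if, for every $\pi_1$, it has a solution $u_\beta$ at $\pi_\beta$ for all small $\beta>0$, with $u_\beta\to u_0$.

This is the hypothesis by which [12, Theorem 2] recovers a solution of (P) from one of (D). A nonsingular hessian ensures it. Mond and Craven left open the problem of a general verifiable criterion for convex nondifferentiable data. It will be shown that a criterion exists for a large class of such data, and that there are precise obstructions beyond that class.

Call a function *max-analytic* if it is the maximum of finitely many real analytic convex functions on $\mathbb R^n$. This class is closed under finite maxima and nonnegative linear combinations. Theorem 1 gives the criterion for max-analytic data.

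Call (P) *ordinary* if $X_0=\mathbb R^n$, $g\equiv1$, $C_1=C_2=\{0\}$ and $S=\mathbb R^m_+$. Then (1) says that $u$ minimizes the Lagrangean $-f+y^Th$. Apart from the bound $z\ge 0$, (D) is then the dual of Wolfe [18], in the subgradient form of Schechter [17]. Its *multiplier set* is

$$Y=\{y\ge0:\ -f+y^Th\text{ attains its infimum}\}.$$

For a nonempty compact convex set $C\subset\mathbb R^d$, let $\mathcal F(C)$ be the class generated from the convex quadratics and the functions $s(Au+b|C)$ by finite maxima and nonnegative linear combinations. Its members are given as formulas. If $C$ is a Euclidean disc, an ordinary program with $-f,h_i\in\mathcal F(C)$ can be written as a second-order cone program. Theorems 2, 3 and 4 show that the difficulty both of solvability and of (D) depends on whether $C$ is a polytope. Theorem 5 treats smooth data.

As usual, $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real feasibility of systems of polynomial inequalities with integer coefficients. It contains NP, and $\forall\mathbb R$ is the class of complementary problems.

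## Solvability theorem

Write

$$N_\beta(u)=f(u)-v_\beta^Tu-y_\beta^Th(u),\qquad D_\beta(u)=g(u)+w_\beta^Tu,\qquad \Lambda_\beta=z_0D_\beta-N_\beta .$$

These are affine in $\beta$. When $z\ge0$ and $D_\beta(u)>0$, the system (1), (3) at $\pi_\beta$ says that $u$ minimizes the convex function $zD_\beta-N_\beta$, with minimum zero. In particular $\Lambda_0\ge0$. Put

$$M=\{u\in\mathbb R^n:\Lambda_0(u)=0\},\qquad \delta(u)=D_0(u)/D_0(u_0),$$

$$M_1=\{u\in M:\Lambda_1(u)=\delta(u)\Lambda_1(u_0)\}.$$

The set $M$ is convex. On it the convex function $z_0D_0$ equals the concave function $N_0$, so $\delta$ is affine on $M$.

**THEOREM 1.** *Let $g$, and $-f+y^Th$ for each $y\in S^*$, be max-analytic. Let $z_0>0$ and $D_0(u_0)>0$. Then* (1), (3) *is solvable near $u_0$ if and only if both of the following hold.*

(A) *For all $u\in M$, $v\in C_1$ and $w\in C_2$,*

$$h(u)-\delta(u)h(u_0)\in S,\qquad y_0^T[h(u)-\delta(u)h(u_0)]=0,$$

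$$(v-v_0)^T[u-\delta(u)u_0]\ge0,\qquad (w-w_0)^T[u-\delta(u)u_0]\ge0 .$$

(B) *For each $\pi_1$, either $\delta\ge1$ on $M_1$, or $u_0$ itself solves the system at $\pi_\beta$ for all small $\beta>0$.*

These conditions involve only the data on the unperturbed set $M$ and subgradients at $u_0$. If $D_0$ is constant on $M$, then (B) is automatic.

**LEMMA 1.** *Let $G$ be max-analytic, and affine on a segment $[a,b]$. Put $l=\frac12(b-a)$. Then, for all $u$ near $a$,*

$$G(u+l)\le G(u)+\tfrac12[G(b)-G(a)].$$

*Proof.* Let $\varphi$ be an analytic piece of $G$ that is active at the midpoint $a+l$. On $[a,b]$, the function $\varphi-G$ is convex, nonpositive, and zero at the midpoint, so it vanishes. By analyticity, $\varphi$ is affine on the whole line $a+\mathbb Rl$.

A finite convex function that is affine on a line is affine, with the same slope, on every parallel line [14, §8]. Hence $\varphi(u+l)=\varphi(u)+\frac12[G(b)-G(a)]$ for all $u$. For $u$ near $a$, some such $\varphi$ is active at $u+l$, and $\varphi(u)\le G(u)$. □

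*Proof of Theorem 1.* For $u\in M$,

$$\begin{aligned}\Lambda_1(u)-\delta(u)\Lambda_1(u_0)={}&(y_1-y_0)^T[h(u)-\delta(u)h(u_0)]\\&+(v_1-v_0)^T[u-\delta(u)u_0]\\&+z_0(w_1-w_0)^T[u-\delta(u)u_0].\end{aligned} \tag{4}$$

The three parameters vary independently, and $S^{**}=S$. So (A) holds exactly when (4) is nonnegative on $M$ for every $\pi_1$.

Suppose that (A) holds, and fix $\pi_1$. Then $M_1$ is convex, being the zero set of a nonnegative convex function on $M$. Each of the three terms in (4) vanishes on $M_1$. The last gives $D_1=\delta D_1(u_0)$ there. Since $N_i=z_0D_i-\Lambda_i$, each of the four functions $G=D_0,D_1,-N_0,-N_1$ equals $\delta G(u_0)$ on $M_1$.

Apply Lemma 1 to these four functions. For $a,b\in M_1$ and $l=\frac12(b-a)$, it gives

$$(zD_\beta-N_\beta)(u+l)\le(zD_\beta-N_\beta)(u)+\tfrac12[\delta(b)-\delta(a)]\,(zD_\beta-N_\beta)(u_0). \tag{5}$$

This holds for all $z\ge0$ and $0\le\beta\le1$, and for $u$ in a neighbourhood of $a$ independent of $z$ and $\beta$.

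*Necessity.* Let $(u_\beta,z_\beta)$ be solutions with $u_\beta\to u_0$. By (3), $z_\beta\to z_0>0$, so $z_\beta D_\beta-N_\beta\ge0$ everywhere for small $\beta$. Put $\eta_\beta=(z_0-z_\beta)/\beta$. Since $\Lambda_\beta\ge\beta\Lambda_1$, with equality on $M$,

$$\Lambda_1(u_\beta)\le\eta_\beta D_\beta(u_\beta),\qquad \Lambda_1(u)\ge\eta_\beta D_\beta(u)\quad(u\in M).$$

The first inequality, and the second at $u=u_0$, show that $\eta_\beta\to\Lambda_1(u_0)/D_0(u_0)$. The second then shows that (4) is nonnegative on $M$. This proves (A).

Suppose that $\delta(b)<1$ for some $b\in M_1$. Use (5) with $a=u_0$, $u=u_\beta$ and $z=z_\beta$. The left side is nonnegative, and the first term on the right is zero. So the nonnegative number $(z_\beta D_\beta-N_\beta)(u_0)$ is zero. Thus $u_0$ solves the system for all small $\beta$, which proves (B).

*Sufficiency.* Fix $\pi_1$. By (B), it is enough to treat the case $\delta\ge1$ on $M_1$. Let $B\subset X_0$ be any closed ball about $u_0$ on which $D_0>0$. For small $\beta$, let $u_\beta$ maximize $N_\beta/D_\beta$ over $B$, with maximum $z_\beta>0$. Comparison with $u_0$ gives

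$$\frac{(1-\beta)\Lambda_0(u_\beta)+\beta\Lambda_1(u_\beta)}{D_\beta(u_\beta)}\le\frac{\beta\Lambda_1(u_0)}{D_\beta(u_0)}.$$

Every sequence $\beta\downarrow0$ has a subsequence along which $u_\beta\to a\in B$. The inequality gives $\Lambda_0(a)=0$. Dropping the term in $\Lambda_0$ and dividing by $\beta$ gives $\Lambda_1(a)\le\delta(a)\Lambda_1(u_0)$. Hence $a\in M_1$, by (A).

Now use (5) with $b=u_0$, $u=u_\beta$ and $z=z_\beta$. As $\delta(a)\ge1$, it gives $(z_\beta D_\beta-N_\beta)(u_\beta+l)\le0$. This convex function is nonnegative on $B$, and $u_\beta+l$ tends to the interior point $\frac12(a+u_0)$. So, eventually along the subsequence, $u_\beta+l$ is a global minimizer with value zero.

It follows that the system has a solution in $B$ for all small $\beta$. Since $B$ may be taken arbitrarily small, it is solvable near $u_0$. □

**THEOREM 2.** *Let $C$ be a polytope, and let* (P) *be ordinary, with $-f,h_1,\dots,h_m\in\mathcal F(C)$.*

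(a) *The Lagrangean attains its infimum whenever it is bounded below. Thus* (D) *amounts to minimizing the convex function $\max\{0,\ \sup_u[f(u)-y^Th(u)]\}$ over $y\ge0$.*

(b) *If the vertices of $C$, the coefficients of the formulas, and $(u_0,y_0)$ are rational, then solvability near $u_0$ is decidable in polynomial time.*

*Proof.* Here $s(\cdot|C)$ is a maximum of linear functions. Introduce a variable bounding each subformula from above. Minimization of a member of $\mathcal F(C)$, subject to upper bounds on others, then becomes minimization of a linear function under finitely many convex quadratic inequalities. Such a program attains its infimum if it is feasible and bounded below [10]. This proves (a).

For (b), note that $\delta\equiv1$. By Theorem 1 and (4), solvability holds exactly when $u_0$ minimizes $\Lambda_1$ subject to $\Lambda_0\le0$, for $y_1=0$ and for $y_1=y_0+e_i$ $(1\le i\le m)$. Here $e_i$ is the $i$th unit vector.

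Convert each of these $m+1$ problems as above, move the candidate point to the origin, and discard the inactive constraints. It remains to decide whether $\xi=0$ minimizes $c^T\xi$ subject to

$$b_j^T\xi+\xi^TA_j\xi\le0\qquad(1\le j\le r),$$

where the $A_j$ are positive semidefinite and the data are rational, of polynomial size.

For an index set $J$, put

$$K_J=\{\xi:\ b_j^T\xi\le0\text{ for all }j,\ \ A_j\xi=0\text{ for }j\in J\}.$$

The feasible set lies in $K_\emptyset$. If it lies in $K_J$, and $J'$ consists of those $j$ for which $b_j^T\xi$ vanishes on $K_J$, then it lies in $K_{J'}$. Starting from $\emptyset$, these index sets increase, so $J'=J$ after at most $r$ steps.

For this final $J$, a relative interior point $\xi$ of $K_J$ has $b_j^T\xi<0$ for $j\notin J$. For $j\in J$ it has $b_j^T\xi=0$ and $A_j\xi=0$. So its small positive multiples are feasible. Hence $0$ is optimal exactly when $c^T\xi\ge0$ on $K_J$. Polynomially many linear programs have been used, each formed from the original coefficients. □

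## Hardness theorems

In this section $C\subset\mathbb R^d$ is a fixed compact convex set which is *not* a polytope. Klee [9, §5] showed that a compact convex set is a polytope if its cone of feasible directions is closed at each of its points. So there is $c_0\in C$ for which $K=\bigcup_{\lambda\ge0}\lambda(C-c_0)$ is not closed. Choose $a_0\in\overline K\setminus K$, and define

$$E(r,t)=s(t|C)-c_0^Tt+\max\{0,\ r-a_0^Tt\}\qquad(r\in\mathbb R,\ t\in\mathbb R^d).$$

For example, if $s(\cdot|C)$ is the $p$-norm on $\mathbb R^2$, with $1<p<\infty$, one may take

$$E(r,t)=\|t\|_p-t_2+\max\{0,r-t_1\}.$$

For rational input, the programs below are constructed in polynomial time. Their coefficients are rational, apart from a single occurrence of the fixed function $E$.

**LEMMA 2.** *The function $E$ is nonnegative, convex and positively homogeneous. For every $r$, $\inf_tE(r,t)=0$, and this infimum is attained exactly when $r\le0$.*

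*Proof.* Put $\sigma(t)=s(t|C-c_0)\ge0$. The first assertion is clear, and $E(r,0)=0$ for $r\le0$.

Let $r>0$. If $\sigma(t)=0$, then $k^Tt\le0$ for all $k\in\overline K$, so $a_0^Tt\le0$ and $E(r,t)\ge r$. Thus $E(r,t)>0$ for every $t$.

For $\varepsilon>0$, the point $\varepsilon a_0$ is not in $C-c_0$. Separation gives $t$ with $\varepsilon a_0^Tt>\sigma(t)\ge0$. Scale $t$ so that $a_0^Tt=r$. Then $E(r,t)<\varepsilon r$. □

**THEOREM 3.** *Given quadratic forms $q_1,\dots,q_N$ on $\mathbb R^k$, one can construct an ordinary program, with $-f\in\mathcal F(C)$ and $h$ linear, having the following properties.*

(a) *Slater's condition holds, and every Lagrangean has a nonempty compact set of minimizers. The point $u_0=0$ solves* (P)*, and together with $z_0=1$ and $y_0=(1,\dots,1)$ it solves* (D).

(b) *If the forms have no common nonzero real zero, then* (1) *has a solution with $\|u\|=O(\|y-y_0\|)$ for all $y$ near $y_0$.*

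(c) *If they have such a zero, then the system is not solvable near $u_0$.*

*Hence deciding solvability is $\forall\mathbb R$-hard, even for programs satisfying* (a)*. So is deciding whether the solution set of* (1) *is lower semicontinuous in $y$ at $(y_0,u_0)$.*

*Proof.* Scale the forms so that $|q_j(x)|\le\|x\|^2$. Put

$$Q(x)=\max_j|q_j(x)|,\qquad \mu(x)=\|x\|^2+Q(x).$$

Then $\mu$ is the maximum of the convex quadratics $\|x\|^2\pm q_j$. For $u=(x,\alpha,\gamma,t)\in\mathbb R^k\times\mathbb R\times\mathbb R\times\mathbb R^d$, define

$$\Phi(u)=\max\{\alpha,\,2\|x\|^2-\alpha\}+\max\{\gamma,\,2\mu(x)-\gamma\}+\max\{0,\,E(\alpha,t)+\alpha-\gamma\}.$$

This belongs to $\mathcal F(C)$, and can be rewritten as

$$\Phi(u)=2\|x\|^2+Q(x)+\big|\alpha-\|x\|^2\big|+|\gamma-\mu(x)|+\max\{0,\,E(\alpha,t)+\alpha-\gamma\}.$$

For fixed $x$, the sum of the last three terms has infimum zero, by Lemma 2. So $u$ minimizes $\Phi-p^Tx$ exactly when

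$$x\text{ minimizes }2\|x\|^2+Q(x)-p^Tx,\quad \alpha=\|x\|^2,\quad\gamma=\mu(x),\quad E(\|x\|^2,t)\le Q(x). \tag{6}$$

Take

$$f(u)=1-\Phi(u)-y_0^Tx-\max\{0,\|u\|^2-1\},\qquad h(u)=-x.$$

Slater's condition holds and every Lagrangean is coercive. Also $f\le1=f(0)$ on the feasible set, and $0$ minimizes the Lagrangean at $y_0$. With weak duality, this gives (a).

Local minimizers of a convex function are global. Hence a point with $\|u\|<1$ satisfies (1) exactly when it satisfies (6) with $p=y-y_0$.

In case (b), compactness gives $\varepsilon>0$ with $Q(x)\ge\varepsilon\|x\|^2$. Choose $\bar t$ with $E(1,\bar t)\le\varepsilon$. The minimizer $x$ in (6) has $\|x\|\le\frac12\|p\|$. Then $u=(x,\|x\|^2,\mu(x),\|x\|^2\bar t)$ satisfies (6), and $\|u\|=O(\|p\|)$.

In case (c), take a common zero $x^*\ne0$, scaled so that $y_1=y_0+4x^*\ge0$. For $p=4\beta x^*$, the unique minimizer in (6) is $x=\beta x^*$, and $Q(x)=0$. The last condition in (6) then fails for every $t$, by Lemma 2. So there is no solution with $\|u\|<1$.

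Finally, it is $\exists\mathbb R$-hard to decide whether rational forms of degree at most four have a common nonzero real zero [16]. Multiply the forms by all monomials of suitable degree to make them quartic. Write them as quadratic forms in a symmetric matrix $X=xx^T$, and adjoin the $2\times2$ minors of $X$. A real symmetric matrix of rank one is $\pm xx^T$, so the problem remains $\exists\mathbb R$-hard for quadratic forms. □

In particular, unless NP = coNP, solvability has no short certificates checkable in polynomial time. The next theorem shows that (D) itself is also intractable.

**THEOREM 4.** *In each of the following cases there is an ordinary program with $-f\in\mathcal F(C)$ and $h$ affine, satisfying Slater's condition, which has the stated properties.*

(a) *Let $c\ge0$, and let $\{y\in[0,1]^k:Ay=b\}$ be nonempty. Then* (D) *reduces to*

$$\text{minimize } c^Ty\ \text{ subject to } Ay=b,\ y\in\{0,1\}^k,$$

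*while $\sup(\mathrm P)$ is the value of its linear relaxation. Here $-f$ is a polyhedral function plus one support function.*

(b) *Let $q_1,\dots,q_N$ be any polynomials of degree at most two on $\mathbb R^k$. Then*

$$Y=\{y\ge0:\ q_j(y)\le0\text{ for all }j\},$$

*and* (D) *reduces to minimizing $1+\frac12\|y\|^2$ over $Y$, while $\sup(\mathrm P)=1$.*

*In particular, deciding whether* (D) *is feasible is $\exists\mathbb R$-hard.*

*Proof.* (a) Write $r^+=\max\{r,0\}$. With $u=(\xi,\eta,\lambda,t)$, put

$$-f(u)=\sum_i(\xi_i^++\eta_i^+)+b^T\lambda+E\big(\max_i(1-\xi_i+\eta_i),\,t\big),$$

$$h(u)=-c-\xi-\eta-A^T\lambda .$$

The Lagrangean is

$$-c^Ty+\sum_i(\xi_i^+-y_i\xi_i)+\sum_i(\eta_i^+-y_i\eta_i)+(b-Ay)^T\lambda+E\big(\max_i(1-\xi_i+\eta_i),\,t\big).$$

By Lemma 2, it is bounded below exactly when $Ay=b$ and $y\in[0,1]^k$. Its infimum is then $-c^Ty$, and is attained exactly when all the remaining terms can vanish together.

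If $0<y_i<1$ for some $i$, this requires $\xi_i=\eta_i=0$. The first argument of $E$ is then at least $1$, so $E>0$.

If $y\in\{0,1\}^k$, take $(\xi_i,\eta_i)=(1,0)$ where $y_i=1$, and $(\xi_i,\eta_i)=(0,-1)$ where $y_i=0$. With $t=0$, all the terms vanish. This identifies $Y$, and (2) becomes $z\ge c^Ty$.

Since $t$ does not occur in $h$, deleting the term $E$ does not change $\sup(\mathrm P)$. Linear programming duality then gives the stated value.

(b) Scale the $q_j$ by positive constants so that each $\|x\|^2/(2N)\pm q_j$ is convex. With $u=(x,\alpha,t)$ and $\alpha\in\mathbb R^N$, put

$$\Phi(u)=\sum_{j=1}^N\Big(\frac{\|x\|^2}{2N}+|\alpha_j-q_j(x)|\Big)+E\big(\max_j\alpha_j,\,t\big).$$

Each summand is a maximum of two convex quadratics, so $\Phi\in\mathcal F(C)$. Take $f=1-\Phi$ and $h=-x$.

For fixed $x$, the infimum of $\Phi$ is $\frac12\|x\|^2$. By Lemma 2 it is attained exactly when every $q_j(x)\le0$. So $\Phi-y^Tx$ has infimum $-\frac12\|y\|^2$, attained exactly when every $q_j(y)\le0$. The assertions about $Y$, (D) and $\sup(\mathrm P)$ follow.

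Any polynomial system can be reduced to quadratic inequalities in nonnegative variables, by introducing slack variables, naming products, and writing each variable as a difference. This gives the last assertion. □

## Universality theorem

When analyticity is weakened to infinite differentiability, the solution sets of (1) can follow an arbitrary nonnegative lower semicontinuous function.

Let $\mathcal K$ be the set of convex $C^\infty$ functions $\Phi(x,t)$ on $\mathbb R^2\times\mathbb R$ with $\Phi\ge\Phi(0)=0$. It is a Polish space in the $C^\infty$ topology. To each $\Phi\in\mathcal K$ associate the ordinary program

$$f=1-\Phi-x_1-x_2,\qquad h=-x,$$

with $u_0=0$, $y_0=(1,1)$ and $z_0=1$. Let $\mathcal S\subset\mathcal K$ consist of those $\Phi$ for which the system is solvable near $u_0$.

**THEOREM 5.** (a) *For each lower semicontinuous $\ell:\mathbb R^k\to[0,\infty]$, there is a convex $C^\infty$ function $\Phi(x,t)$ on $\mathbb R^k\times\mathbb R$ such that, for every $p$, the minimizers of $\Phi-p^Tx$ form the set $\{(p,t):t\ge\ell(p)\}$.*

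(b) *The multiplier sets of ordinary programs with $k$ constraints are exactly the $F_\sigma$ subsets of $\mathbb R^k_+$. Each of them occurs with $f$ of class $C^\infty$ and $h$ linear.*

(c) *The set $\mathcal S$ is complete coanalytic. In particular, it is not a Borel subset of $\mathcal K$.*

*Proof.* (a) Write $\ell=\sup_{j\ge0}a_j$, where $a_0=0$ and the $a_j$ are nonnegative $C^\infty$ functions of compact support. To obtain them, take each rational ball and each positive rational $\rho$ such that $\ell\ge\rho$ on the ball. Use a function with values in $[0,\rho]$, supported in the ball, and equal to $\rho$ on the concentric ball of half the radius.

Choose a convex $C^\infty$ function $\theta$ on $\mathbb R$ which is zero on $(-\infty,0]$ and positive elsewhere, with $0\le\theta'\le1$ and $\theta''$ of compact support. Put

$$\Phi(x,t)=\tfrac12\|x\|^2+\sum_{j\ge0}\varepsilon_j\,\theta\big(a_j(x)-t\big). \tag{7}$$

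Choose $\varepsilon_j>0$ so small that

$$\varepsilon_j\big(1+\|a_j\|_\infty+\|\nabla^2a_j\|_\infty\big)\le2^{-j-1},$$

and that the derivatives of orders $1,\dots,j$ of the $j$th term are bounded by $2^{-j}$. The series then converges in the $C^\infty$ topology.

The hessian of the $j$th term is a positive semidefinite matrix plus $\varepsilon_j\theta'\nabla^2a_j$, the latter acting only in the variables $x$. The norms of these last matrices sum to at most $1$. So $\Phi$ is convex.

The series in (7) is nonnegative, vanishes exactly when $t\ge\ell(x)$, and tends to zero as $t\to\infty$ by dominated convergence. This proves (a). The same weights serve for any subfamily containing $a_0$.

(b) The set $Y$ is a projection of the closed set of pairs $(u,y)$ satisfying (1) and $y\ge0$, so it is $F_\sigma$.

Conversely, let $Y$ be the union of closed sets $Y_1\subset Y_2\subset\cdots$ in $\mathbb R^k_+$. The function $\ell(x)=\inf\{j:x\in Y_j\}$ is lower semicontinuous, and finite exactly on $Y$. Apply (a), and take $f=1-\Phi$ and $h=-x$.

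(c) Membership of $\mathcal S$ means that, for every $p\in\mathbb R^2$ and every positive integer $i$, there is a positive integer $j$ such that

$$(\beta p,0)\in\nabla\Phi\big(\{\|u\|\le1/i\}\big)\quad\text{for all }\beta\in(0,1/j].$$

For fixed $i$ and $j$ this is a closed condition on $(\Phi,p)$. So $\mathcal S$ is coanalytic.

The trees on $\mathbb N$ with no infinite branch form a complete coanalytic set [8, 27.1 and §32]. It suffices to reduce this set continuously to $\mathcal S$.

For each finite sequence $\sigma$ of natural numbers, choose on the unit circle a nondegenerate closed arc $I_\sigma$ inside an open arc $J_\sigma$. Do this so that the arcs $J_\tau$, for the immediate successors $\tau$ of $\sigma$, are disjoint and lie in $I_\sigma$. Choose a $C^\infty$ function $a_\sigma:\mathbb R^2\to[0,1]$ which equals $1$ on $2^{-|\sigma|}I_\sigma$ and has compact support in the open sector $\{\rho p:\rho>0,\ p\in J_\sigma\}$. Fix weights as in (a) for this whole family, together with $a_0=0$.

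For a tree $T$, define $\Phi_T$ by (7), retaining only $a_0$ and those $a_\sigma$ with $\sigma\in T$. Let $\ell_T$ be their supremum. Then $\ell_T(0)=0$, so $\Phi_T\in\mathcal K$. The bounds on the weights make $T\mapsto\Phi_T$ continuous. By (a), $\Phi_T\in\mathcal S$ exactly when $\ell_T(\beta p)\to0$ as $\beta\downarrow0$, for each unit vector $p$.

If $T$ has an infinite branch, take $p$ in all the nested arcs $I_\sigma$ along it. Then $\ell_T(2^{-j}p)=1$ for every $j$, so $\Phi_T\notin\mathcal S$.

If $T$ has no infinite branch, then for each $p$ the chain $\{\sigma\in T:p\in J_\sigma\}$ is finite. Hence $\ell_T(\beta p)=0$ for small $\beta$, and $\Phi_T\in\mathcal S$. □

## Discussion and examples

A test formed from the values and derivatives of $\Phi$ at prescribed points, using countably many comparisons, limits and logical operations, defines a Borel subset of $\mathcal K$. By Theorem 5, no such test characterizes solvability, even in three variables. Theorem 3 gives the corresponding obstruction for finitely described data. Theorems 3 and 4 are lower bounds, and no matching upper bound is claimed. The cost of checking Theorem 1 has been bounded only in the setting of Theorem 2.

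Condition (B) is a feature of fractional programs. Take $u=(x,t)$, $X_0=\{t>0\}$, $C_1=C_2=\{0\}$, $S=\mathbb R_+$, and

$$f=t-\tfrac12x^2,\qquad g=t,\qquad h=-x,$$

with $u_0=(0,1)$, $y_0=0$ and $z_0=1$. Then $M=\{x=0\}$, and (A) holds. But (1) forces $z=1$ and $x=y$, whereas (3) gives $z=1+y^2/(2t)$. So there is no solution for $y>0$.

A single square root already takes the data beyond Theorem 1. For the ordinary program with

$$f=1-\tfrac12x^2-(x^2+t^2)^{1/2}+t,\qquad h=-x,$$

both (A) and (B) hold at $u_0=0$, $y_0=0$. Yet (1) has no solution for $y>0$.

Theorem 4 also shows that the separate treatment of support functions in [12] affects the dual. In part (a), remove $s(t|C)$ from $-f$ and enter it as $s(u|C_1)$, with $C_1=\{0\}\times C$. This leaves (P) unchanged. With $v=(0,c_0)$, the term $E$ in the Lagrangean becomes $\max\{0,r-a_0^Tt\}$, which can always be made zero. Every point of the linear relaxation is then dual feasible, and the gap disappears. So two descriptions of one primal give an exact dual and a 0–1 program respectively.

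Several ingredients are known. For ordinary programs, the necessity of (A) is the usual selection principle for perturbed minimizers; see Attouch [2]. Lemma 1 uses the property behind Rockafellar's faithfully convex functions [15], which also underlies the stability results for weakly analytic data in [4]. The reduction in Theorem 2(b) is the method of cones of constancy [5]. Forcing integrality through the optimality conditions of an inner problem is familiar in bilevel programming [3]. Nonconvex domains and ranges of subdifferentials appear in [14, §23], and many are constructed by Moffat, Moursi and Wang [11]. The closest precedent for Theorem 5(a) is the theorem of Bolte, Le, Pauwels and Vaiter [6] that smooth bilevel programming contains general lower semicontinuous minimization. Here the data are jointly convex, and the parameter enters linearly.

The hardness results may be compared with those of Ahmadi and Zhang [1], who show that testing attainment is NP-hard for nonconvex polynomial programs. For convex problems, Pataki [13] shows that the property of having an attained dual with zero gap, for every objective with finite value, is in NP ∩ coNP for semidefinite systems in the real number model. Friedland and Lim [7] show that, under regularity assumptions, passing to a dual norm, dual cone or Fenchel conjugate preserves tractability. Theorems 3 and 4 show that solvability and the Wolfe dual behave differently, once a single nonpolyhedral support function is admitted into the data.
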